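\documentclass[final, journal, 10pt]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ER}{\exists\mathbb{R}}

\title{Infinite Width Does Not Convexify Deep ReLU Interpolation: A Universality Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Minimum norm interpolation by an infinitely wide ReLU network with one hidden layer is equivalent to a finite convex program. We show that this equivalence fails at every greater depth, already with two inputs and one output. For each nonempty compact semialgebraic set we construct planar data such that the predictions of the minimum norm networks, at finitely many test points, form a scaled and translated copy of that set. The construction also shows that deciding whether data can be fitted within a given norm budget is complete for the existential theory of the reals, although the widths are unrestricted. Both results extend to least squares training with weight decay, where they yield exponentially many global minima separated by barriers that persist at every width.
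\end{abstract}

\section{Introduction}
A recurring explanation for the trainability of large neural networks is that width removes nonconvexity. With one hidden layer this is a theorem. An infinitely wide network is a measure on neurons, weight decay becomes the total variation of the measure, and training is a convex problem \cite{bengio,bach,savarese}. Pilanci and Ergen \cite{pilanci}, and Kumar and Haupt \cite{kumar}, reduced that problem to a finite second-order cone program by grouping the neurons according to their sign patterns on the data. In fixed input dimension the program has polynomial size.

Kumar and Haupt close by suggesting that the method should carry over to deeper networks, given enough bookkeeping. Behind this suggestion is a basic question: is norm-regularized training of a deep network a convex problem in disguise once the layers are wide enough?

In this work we answer the question for fully connected ReLU networks with ordinary weight decay. As soon as there are two hidden layers, the optimal predictions can form \emph{any} compact semialgebraic set (Theorem~\ref{thm_univ}). In particular, no convex program parametrizes the optimal networks continuously. Training at unrestricted width is moreover exactly as hard as solving systems of polynomial equations over the reals (Theorem~\ref{thm_etr}). Both statements hold for inputs in the plane and at every depth greater than one.

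The difficulty is that an unlimited supply of neurons can fit any labels, so all structure has to be forced by the norm. We give a lower bound on the norm, together with thirteen data points on which any network attaining the bound must compute a function of the form $H(s)-K(t)+\varphi(H(s)+K(t))$ with $\varphi$ convex. Further data points turn the convexity of $\varphi$ into arbitrary polynomial equations. Finally, we extend the results from interpolation to penalized least squares.

\subsection{Problem Statement}
Let $\sigma(u)=\max\{u,0\}$, applied entrywise. A network with $L$ hidden layers computes
\begin{align*}
\mathbf{g}_1(\mathbf{x})&=\mathbf{W}_1\mathbf{x}+\mathbf{b}_1,\\
\mathbf{g}_{l+1}(\mathbf{x})&=\mathbf{W}_{l+1}\sigma(\mathbf{g}_l(\mathbf{x}))+\mathbf{b}_{l+1},\quad l=1,\dots,L,
\end{align*}
and its output $f=\mathbf{g}_{L+1}$ is a scalar. We call the entries $g$ of $\mathbf{g}_l$ the \emph{preactivations} of layer $l$. For $l\le L$ we call the functions $\sigma(g)$ its \emph{neurons}.

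Given data $\{\mathbf{x}_i,y_i\}_{i=1}^N$ with $\mathbf{x}_i\in\R^d$ and $y_i\in\R$, we consider
\begin{align}
\label{main}
&\min\ C:=\sum_{l=1}^{L+1}\|\mathbf{W}_l\|_F^2\\
&\text{s.t.}\ \ f(\mathbf{x}_i)=y_i,\ \ i=1,\dots,N.\nonumber
\end{align}
The minimum is over all weights, all biases and \emph{all widths} of the hidden layers. This is the sense, following \cite{savarese}, in which the network is infinitely wide. For test points $\mathbf{x}'_1,\dots,\mathbf{x}'_M$, the \emph{prediction set} is
$$\mathcal{Y}=\{(f(\mathbf{x}'_1),\dots,f(\mathbf{x}'_M)): f\text{ is optimal for \eqref{main}}\}.$$

For $L=1$, problem \eqref{main} is, up to a factor of two, the total variation problem of \cite{kumar} with bounded weights and free biases. The predictions are then linear in the measure, so $\mathcal{Y}$ is convex. Our aim is to determine what $\mathcal{Y}$ can be when $L\ge2$.

We will mostly work with the product $\Pi=\prod_{l=1}^{L+1}\|\mathbf{W}_l\|_F$. The arithmetic-geometric mean inequality gives
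\begin{equation}\label{amgm}
C\ge(L+1)\,\Pi^{2/(L+1)}.
\end{equation}
If $\Pi>0$, rescaling the layers achieves equality without changing $f$ or $\Pi$.

\section{Related works}
Convex formulations beyond one hidden layer are known for sums of parallel subnetworks \cite{ergen,wang_parallel}. Such sums, suitably regularized, replace the set of outputs of norm-bounded networks by its convex hull, which changes problem \eqref{main}. For the standard architecture, \cite{wang_parallel} exhibits a duality gap for deep linear networks with vector outputs, and proves strong duality for three-layer ReLU networks on data of rank one. Jacot et al.\ \cite{jacot} give a partially convex reformulation in terms of layer covariances and show that widths of order $N^2$ suffice. Ongie and Parhi \cite{ongie} study the deep weight decay cost as a quasi-norm with a nonconvex unit ball. Copositive and completely positive liftings are available for shallow networks with vector outputs \cite{sahiner} and for linear networks \cite{prakhya}. These results leave the geometry of the optimal set of \eqref{main} open. Sufficient width is known to connect the global minima for one hidden layer with weight decay \cite{kim}, and for classes of deep networks without regularization \cite{nguyen}.

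Training a network of \emph{prescribed} size is NP-hard in fixed dimension \cite{froese} and is complete for the existential theory of the reals, $\ER$ \cite{akm,bertschinger}. See also \cite{lee} on minimizing the number of neurons in two hidden layers. The closest result to ours is that of Bertschinger et al.\ \cite{bertschinger}, who prove $\ER$-completeness and algebraic universality for one hidden layer, two inputs and two outputs. Their reduction depends on an exact budget of neurons, and the fitting problem becomes trivial if the width may grow. At unrestricted width, Wang and Pilanci \cite{wang_maxcut} prove NP-hardness for one hidden layer when $d$ is part of the input. To our knowledge, neither universality nor $\ER$-hardness has been shown for \eqref{main}.

We borrow several ideas. Universality theorems go back to Mn\"ev \cite{mnev}, and the reduction of arithmetic to addition and inversion is from \cite{aam}. The inequality in Lemma~\ref{lem_kato} is a discrete form of Kato's inequality \cite{kato}. The layerwise use of the Cauchy--Schwarz inequality in Lemma~\ref{lem_tight} is familiar from norm-based capacity bounds \cite{neyshabur}. The main new step is the analysis of the case in which all of these inequalities are equalities.

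\section{Main Results}
\subsection{A Lower Bound on the Norm}
From now on $d=2$. Fix the unit vectors $\mathbf{p}=(1,0)$ and $\mathbf{q}=(-4/5,3/5)$, for which
$$\|\mathbf{p}+\mathbf{q}\|_2<1,\qquad \mathbf{p}^T(\mathbf{p}+\mathbf{q})=\mathbf{q}^T(\mathbf{p}+\mathbf{q})=1/5 .$$
We describe a point $\mathbf{x}$ by its coordinates $s=\mathbf{p}^T\mathbf{x}$ and $t=\mathbf{q}^T\mathbf{x}$, and we write $f(s,t)$ accordingly.

The \emph{frame} is a bent path with thirteen nodes $r=-6,\dots,6$. Node $r$ is the point $r\mathbf{p}$ if $r\ge0$ and the point $|r|\mathbf{q}$ if $r\le 0$. Thus $s=r$ and $t\le0$ on the first arm, while $t=|r|$ and $s\le0$ on the second. For a function $g$ on the plane, let $g[r]$ be its value at node $r$. Its \emph{kink} at $r$ is
$$Dg[r]=\sum_{r':\,|r'-r|=1}\big(g[r']-g[r]\big),$$
where the sum has only one term at the two ends. The kinks of any function add up to zero. Writing $u^-=\max\{-u,0\}$, we define the seminorm
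$$T(g)=\frac12\sum_r|Dg[r]|=\sum_r (Dg[r])^- .$$

\begin{lem}\label{lem_kato}
We have $T(\sigma(g))\le T(g)$. If equality holds, then at every node $r$:
\begin{itemize}
\item[(R1)] if $Dg[r]<0$, then $g[r]>0$ and $D\sigma(g)[r]=Dg[r]$;
\item[(R2)] if $g[r]\ge0$ and $D\sigma(g)[r]\le0$, then $Dg[r]=D\sigma(g)[r]$, and $g\ge0$ at the neighbors of $r$.
\end{itemize}
\end{lem}
\begin{IEEEproof}
If $g[r]\le0$, then $D\sigma(g)[r]\ge0$. If $g[r]\ge0$, then $D\sigma(g)[r]\ge Dg[r]$, with equality exactly when $g\ge 0$ at the neighbors of $r$. In both cases $(D\sigma(g)[r])^-\le(Dg[r])^-$, and summing gives the inequality. Equality of the sums forces these negative parts to agree at every node. Together with the first two sentences, this gives (R1) and (R2).
\end{IEEEproof}

We call a network \emph{tight} if $T(f)=\Pi>0$.

\begin{lem}\label{lem_tight}
Every network satisfies $T(f)\le\Pi$. In a tight network, after deleting neurons with no nonzero outgoing weight:
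\begin{itemize}
\item[(T1)] each row of $\mathbf{W}_1$ is a nonzero multiple of $\mathbf{p}$ or $\mathbf{q}$;
\item[(T2)] each hidden preactivation satisfies (R1) and (R2);
\item[(T3)] for $l\ge2$, the matrix $\mathbf{W}_l$ has no zero entry, and the rows of its entrywise absolute value are proportional;
\item[(T4)] for each preactivation $\sum_jw_j\sigma(g_j)+b$ of a layer $l\ge2$, including $f$, and each node $r$, no two of the numbers $w_jD\sigma(g_j)[r]$ have opposite signs.
\end{itemize}
\end{lem}
\begin{IEEEproof}
The affine function $g=\mathbf{w}^T\mathbf{x}+b$ has kinks $-\mathbf{w}^T\mathbf{q}$, $\mathbf{w}^T(\mathbf{p}+\mathbf{q})$ and $-\mathbf{w}^T\mathbf{p}$ at the nodes $-6$, $0$ and $6$, and no others. Hence
$$T(g)=\max\{|\mathbf{w}^T\mathbf{p}|,|\mathbf{w}^T\mathbf{q}|,|\mathbf{w}^T(\mathbf{p}+\mathbf{q})|\}\le\|\mathbf{w}\|_2,$$
with equality only if $\mathbf{w}$ is a multiple of $\mathbf{p}$ or $\mathbf{q}$.

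Let $\mathbf{T}_l$ be the vector of values of $T$ on the neurons of layer $l$. By Lemma~\ref{lem_kato}, $\|\mathbf{T}_1\|_2\le\|\mathbf{W}_1\|_F$. A preactivation $g$ of layer $l+1$ with weight row $\mathbf{w}$ satisfies
\begin{equation}\label{chain}
T(\sigma(g))\le T(g)\le\sum_j|w_j|\,(\mathbf{T}_l)_j\le\|\mathbf{w}\|_2\|\mathbf{T}_l\|_2 .
\end{equation}
Therefore $\|\mathbf{T}_{l+1}\|_2\le\|\mathbf{W}_{l+1}\|_F\|\mathbf{T}_l\|_2$ for $l<L$, and $T(f)\le\|\mathbf{W}_{L+1}\|_F\|\mathbf{T}_L\|_2$. This proves $T(f)\le\Pi$.

In a tight network every inequality used is an equality, for every row. The last inequality in \eqref{chain} then makes $(|w_j|)_j$ a multiple of $\mathbf{T}_l$. So the neurons on which $T$ vanishes have zero outgoing weights, and we delete them. The remaining neurons have nonzero rows, which gives (T1) and (T3). Equality in Lemma~\ref{lem_kato} gives (T2), and equality in the middle of \eqref{chain} gives (T4).
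\end{IEEEproof}

We always assume that these deletions have been made. By (T3) and (T4), a nonzero kink of one neuron produces a nonzero kink, at the same node, in \emph{every} preactivation of the next layer.

\subsection{Rigidity From Thirteen Data Points}
Give the nodes $r=-6,\dots,6$ the labels
\begin{equation}\label{frame}
7,\,-1,\,-8,\,-4,\,-1,\,0,\,0,\,0,\,1,\,4,\,8,\,19,\,31 .
\end{equation}
Their kinks are
$$-8,\,1,\,11,\,-1,\,-2,\,-1,\,0,\,1,\,2,\,1,\,7,\,1,\,-12,$$
so any $f$ with these values has $T(f)=24$. We now determine the form of the networks that fit \eqref{frame} with $\Pi\le24$. All such networks are tight.

Call a function \emph{flat} if it is constant on the nodes $-1,0,1$.

\begin{lem}\label{lem_flat}
In a tight network, every neuron $\sigma(g)$ with $D\sigma(g)[0]=0$ is flat. If it lies in the first layer, it is a positive multiple of $\sigma(s-b)$ or $\sigma(t-b)$ with $b\ge1$, and it has a negative kink at node $6$ or $-6$, respectively.
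\end{lem}
\begin{IEEEproof}
If $g[0]<0$, then $0=D\sigma(g)[0]=\sigma(g[1])+\sigma(g[-1])$, so the neuron vanishes at the three central nodes. If $g[0]\ge0$, then (R2) gives $Dg[0]=0$.

In the first layer $Dg[0]\ne0$ by (T1), so $g[0]<0$. Then (R1) gives $Dg[0]>0$, and the weight row is a positive multiple of $\mathbf{p}$ or $\mathbf{q}$. Vanishing at the nodes $\pm1$ gives $b\ge1$, and the claim about the end node follows from (R1).

In a later layer, $Dg[0]=0$ implies that all neurons of the previous layer have zero kink at $0$. They are flat by induction on the layer, and hence so is $\sigma(g)$.
\end{IEEEproof}

Call a function $F$ \emph{admissible} if it is flat and
$$DF[r]\le0\ \ (-3\le r\le-1),\qquad DF[r]\ge0\ \ (1\le r\le5).$$
This depends only on the values at the nodes $-4,\dots,6$, and it implies that $F$ is nondecreasing along those nodes. An admissible $F$ is \emph{full} if $F[-4]<F[0]<F[6]$. A full function has a negative kink in $\{-3,-2,-1\}$ and a positive kink in $\{1,\dots,5\}$. Any function with the values \eqref{frame} is full. The next lemma passes this property down through the layers.

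\begin{lem}\label{lem_descent}
Consider a tight network and $2\le l\le L$. Suppose that $F$ is full and that $F$ or $-F$ is a preactivation of layer $l+1$. Write $F=\mathrm{const}+\sum_kF_k$ with $F_k=v_k\sigma(g_k)$, where the $g_k$ are the preactivations of layer $l$. Then:
\begin{itemize}
\item[(a)] each $F_k$ is admissible;
\item[(b)] each neuron of layer $l-1$ has zero kink at node $0$;
\item[(c)] each $F_k$ satisfies $F_k[6]>F_k[0]$ and $DF_k[6]<0$;
\item[(d)] for some $k$, one of $\pm g_k$ is full;
\item[(e)] whenever one of $\pm g_k$ is full, $g_k[r]\ge0$ for $-4\le r\le6$.
\end{itemize}
\end{lem}
\begin{IEEEproof}
(a) By (T4), each kink of $F_k$ is zero or has the sign of the corresponding kink of $F$. In particular $DF_k[0]=0$, and Lemma~\ref{lem_flat} applies.

(b) Suppose that a neuron $e$ of layer $l-1$ has $De[0]\ne0$, and let $w_k\ne0$ be its weight in $g_k$. By (T4), $Dg_k[0]$ is nonzero and has the sign of $w_kDe[0]$. Since $D\sigma(g_k)[0]=0$, (R1) gives $Dg_k[0]>0$ and (R2) gives $g_k[0]<0$. In particular, all $w_k$ have the same sign.

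The kinks of $e$ sum to zero, so there is a node $r$ with $w_kDe[r]<0$ for all $k$. By (T4) and (R1), $D\sigma(g_k)[r]<0$ for all $k$. Applying (T4) to $F$ at this node shows that all $v_k$ have the same sign. Then $F-F[0]=\sum_kv_k\sigma(g_k)$ does not change sign, although $F$ is full. This contradiction proves (b).

(c) By (b) and Lemma~\ref{lem_flat}, the neurons of layer $l-1$ and all $g_k$ are flat. Since $F[6]\neq F[0]$, some neuron of layer $l-1$ is nonconstant on $\{0,\dots,6\}$, so it has a nonzero kink in $\{1,\dots,6\}$. Then so does every $g_k$. Because
$$\sum_{r=1}^6Dg_k[r]=g_k[0]-g_k[1]=0,$$
each $g_k$ has a negative kink in $\{1,\dots,6\}$, and $\sigma(g_k)$ retains it by (R1). Thus $F_k$ is nonconstant on $\{0,\dots,6\}$. By (a) its increments there are nonnegative and nondecreasing, so the last increment is positive. This proves (c).

Before treating (d) and (e), we show that
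\begin{equation}\label{unclipped}
g_k[0]>0\ \Longrightarrow\ g_k[r]\ge0\ \text{ for }-4\le r\le 6 .
\end{equation}
If $v_k>0$, then $\sigma(g_k)$ is nondecreasing on these nodes, so $g_k>0$ on $\{0,\dots,6\}$. Applying (R2) successively at $r=0,-1,-2,-3$ covers the remaining nodes. If $v_k<0$, then $\sigma(g_k)$ is nonincreasing, so $g_k>0$ on $\{-4,\dots,0\}$, and we apply (R2) successively at $r=0,\dots,5$.

(d) Some $F_k$ has $F_k[-4]<F_k[0]$, and it is full by (c). It takes values on both sides of $F_k[0]$ but does not change sign, so $g_k[0]>0$. By \eqref{unclipped}, $v_kg_k=F_k$ on $\{-4,\dots,6\}$.

(e) If $g_k$ is full, it has a negative kink at some $r\in\{-3,-2,-1\}$. If $-g_k$ is full, then $g_k$ has a negative kink at some $r\in\{1,\dots,5\}$. In both cases (R1) and monotonicity give $0<g_k[r]\le g_k[0]$, and \eqref{unclipped} applies.
\end{IEEEproof}

\begin{proposition}\label{prop_rigid}
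Let $L\ge2$, and suppose that a network with $\Pi\le24$ takes the values \eqref{frame} on the frame. Then there are nondecreasing functions $H,K$ vanishing on $(-\infty,1]$, with $K(4)=8$, and a convex function $\varphi\ge0$ vanishing on $(-\infty,8]$, with the following property. For $s\le6$, $t\le4$ and $-8<y<31$, we have $f(s,t)=y$ if and only if
\begin{equation}\label{form}
H(s)-K(t)+\varphi\big(H(s)+K(t)\big)=y .
\end{equation}
\end{proposition}
\begin{IEEEproof}
Put $G_{L+1}=f$. By Lemma~\ref{lem_descent}(d) and descending induction, each layer $l\ge2$ has a preactivation that equals, up to sign, a full function $G_l$.

\emph{First layer.} By Lemma~\ref{lem_descent}(b), all neurons of the first layer are as described in Lemma~\ref{lem_flat}. By (T4) at node $6$, those depending on $s$ enter any given preactivation of layer $2$ with a common sign. By (T4) at node $-6$, so do those depending on $t$. By (T3), every preactivation of layer $2$ therefore has the form
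$$\rho\,\big(\pm H(s)\pm K(t)\big)+c,\qquad\rho>0,$$
for one fixed pair of nondecreasing functions $H,K$ vanishing on $(-\infty,1]$. Since $G_2$ is full, $H(6)>0$, $K(4)>0$, and $H-K$ is full.

\emph{Second layer.} Write $G_3=\mathrm{const}+\sum_kF_k$ as in Lemma~\ref{lem_descent}. Suppose that $g_k$ is an affine function of $H-K$. By part (e), $g_k\ge0$ wherever $-K(4)\le H-K\le H(6)$. This includes the region $\Omega=\{s\le6,\ t\le4\}$, on which $F_k$ is therefore affine in $H-K$.

Otherwise $F_k=\varphi_k(H+K)$ with $\varphi_k(u)=v_k\sigma(\pm\rho u+c)$. This function is monotone, and part (c) gives $\varphi_k(H(6))>\varphi_k(0)$. Part (a) gives
$$\varphi_k(K(4))=F_k[-4]\le F_k[0]=\varphi_k(0).$$
So $\varphi_k$ is nondecreasing, constant on $[0,K(4)]$, and nonconstant on $[0,\infty)$. It must be a positive multiple of $\sigma(u-c')$ with $c'\ge K(4)$. Summing over $k$, we obtain on $\Omega$
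\begin{equation}\label{g3}
G_3=\mathrm{const}+\gamma(H-K)+\varphi(H+K),
\end{equation}
where $\varphi\ge0$ is convex and vanishes on $(-\infty,K(4)]$. Here $\gamma>0$, because $G_3[-4]<G_3[0]$.

\emph{Later layers.} Let $3\le l\le L$. By part (c), every neuron of layer $l-1$ has a nonzero kink at node $6$. Hence (T4) determines the signs in each row of $\mathbf{W}_l$ up to a common flip, and by (T3) the rows are proportional. Every preactivation of layer $l$ is thus a nonconstant affine function of $G_l$. By parts (c) and (e), $G_{l+1}=\chi_l(G_l)$, where $\chi_l$ is nondecreasing on $\R$ and affine on $[G_l[-4],G_l[6]]$.

Composing these maps gives $f=\chi(G_3)$, with $\chi$ nondecreasing on $\R$ and affine on $[G_3[-4],G_3[6]]$. For $L=2$, $\chi$ is the identity. Replace $G_3$ by an increasing affine function of itself so that it agrees with $f$ at the nodes $-4$ and $6$. Then $\chi$ is the identity on $[-8,31]$, so $f=y$ is equivalent to $G_3=y$ for $-8<y<31$. The constant in \eqref{g3} is now $f[0]=0$. Absorbing $\gamma$ into $H$, $K$ and the argument of $\varphi$ gives \eqref{form}, with $K(4)=-f[-4]=8$.
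\end{IEEEproof}

\subsection{Encoding Polynomial Equations}
We first put polynomial systems into a form suited to \eqref{form}. Let $P\ge100$ be an integer and let $\delta=P^{-2}$. A \emph{$P$-system} has real variables $\xi_0,\dots,\xi_n$, with $n\le P-2$, and constraints of three kinds:
\begin{align}
&\xi_j=c,\label{c1}\\
&(m-1)\big(\theta\xi_i+(1-\theta)\xi_k-\xi_j\big)\le0,\label{c2}\\
&2\xi_i\xi_k+\delta(m+1)\xi_i+\delta(m-1)\xi_k\le0.\label{c3}
\end{align}
Here $|c|\le1$ and $P^{-4}\le\theta\le1-P^{-4}$, and the constraint $\xi_0=0$ is always present. Each inequality has its own \emph{slope} $m\in\{1/P,\dots,(2P-1)/P\}$, and no slope is used twice. The system is \emph{small} if all of its real solutions satisfy $\max_j|\xi_j|\le P^{-14}$. The \emph{size} of a system is its total number of variables and constraints.

\begin{lem}\label{lem_algebra}
Let $Z$ be the solution set of a system of size $E$ whose equations have the forms
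\begin{equation}\label{basic}
z=c,\quad z'=\rho z\ \ (\rho\neq0),\quad z''=z+z',\quad z'=z^2 .
\end{equation}
Suppose that $Z$ is bounded, and possibly empty. For every sufficiently large $P$ there is a small $P$-system of size $O(E)$ whose solution set has $P^{-15}Z$ as a coordinate projection. It is rational if the given system is. If the coefficients come from a fixed finite set of rationals and the coordinates on $Z$ obey a fixed bound, then $P=O(E)$ suffices and the construction takes polynomial time.
\end{lem}
\begin{IEEEproof}
Two copies of \eqref{c2}, one with $m<1$ and one with $m>1$, impose the equation
$$\xi_j=\theta\xi_i+(1-\theta)\xi_k .$$
Using $\xi_0$, one such equation expresses any scaling $\xi'=\rho\xi$. For $0<\rho<1$, write $\xi'=\rho\xi+(1-\rho)\xi_0$, and for $\rho>1$ exchange the two variables. For $\rho<0$, write $\xi_0=\theta\xi+(1-\theta)\xi'$ with $\theta=|\rho|/(1+|\rho|)$. For $\rho=1$, write $\xi'=(\xi+\xi)/2$. The restriction on $\theta$ holds whenever $P^{-3}/2\le|\rho|\le1/2$, and it holds for any fixed $\rho\ne0$ once $P$ is large. An addition is a midpoint followed by a scaling.

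Next let $A$ and $B$ be two variables. Use scalings to introduce $\xi_k=\delta(m+1)A/2$ and $\xi_i=\delta(m-1)B/2$, with $m\neq1$. Then \eqref{c3} reads
$$\tfrac12\delta^2(m^2-1)(AB+A+B)\le0 .$$
Doing this once with $m<1$ and once with $m>1$ imposes $(1+A)(1+B)=1$. In other words, it imposes $B=\iota(A)$, where $\iota(A)=(1+A)^{-1}-1$. Squaring now follows from the identity
\begin{equation}\label{square}
\iota\Big(\tfrac12\big(\iota(A)+\iota(-A)\big)\Big)=-A^2\qquad(A\ne\pm1).
\end{equation}

Let $\epsilon=P^{-15}$, and represent each original variable $z$ by $A=\epsilon z$. The linear equations carry over, with $c$ replaced by $\epsilon c$. The equation $z'=z^2$ becomes $-A^2=-\epsilon A'$. We express its left side by \eqref{square} and its right side by fifteen successive scalings by $\pm1/P$.

The resulting size is $O(E)$, independently of $P$. So for large $P$ there are enough slopes, and $n\le P-2$. Every solution of the new system restricts to a point of $\epsilon Z$. Conversely, suppose that the coordinates on $Z$ are bounded by $R$ and that $P\ge2R$. Then each point of $\epsilon Z$ extends uniquely to a solution, and all coordinates of this solution are at most $2\epsilon R\le P^{-14}$ in absolute value. Under the last hypothesis of the lemma, the only requirement on $P$ that grows with the system is that it exceed a constant multiple of $E$.
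\end{IEEEproof}

To turn a $P$-system into data, define the reference function
$$h_0(\tau)=\begin{cases}\sigma(\tau-1),&\tau\le2,\\ (\tau-1)^2,&2\le\tau\le3,\\ 4\tau-8,&\tau\ge3.\end{cases}$$
Put $\tau_j=2+(j+1)/P$ and $\kappa_j=h_0(\tau_j)\in(1,4)$. The variable $\xi_j$ will be stored as the deviation of $H(\tau_j)$ and $K(\tau_j)$ from $\kappa_j$.

\begin{proposition}\label{prop_encode}
For each small $P$-system of size $E$ there is a planar dataset of $O(E)$ points, containing the frame with labels \eqref{frame}, with the following property for every $L\ge2$. As $f$ ranges over the networks with $\Pi\le24$ that fit the data, the vector
$$\big(f(\tau_j,0)-\kappa_j\big)_{j=0}^n$$
ranges over exactly the solutions of the system. Every solution is attained with widths $O(E)$. If the system is rational, the data are rational and computable in polynomial time.
\end{proposition}
\begin{IEEEproof}
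\emph{The data.} We write $(s,t)\mapsto y$ for a labeled point. To \emph{pin} a number $\tau\in(2,4)$ means to add the two points
$$(\tau,0)\mapsto h_0(\tau),\qquad(0,\tau)\mapsto-h_0(\tau).$$
Let $\eta=P^{-7}$. For each $j$, pin $\tau_j-\eta$ and $\tau_j+\eta$, and add $(\tau_j,\tau_j)\mapsto0$. For each constraint \eqref{c1}, add $(\tau_j,0)\mapsto\kappa_j+c$.

Each inequality is encoded by three \emph{probes}. For its slope $m$, let $u_m=8+m/2$, and let
$$\ell_m(u)=m(u-8)-m^2/4=(u-8)^2-(u-u_m)^2$$
be the tangent at $u_m$ to the parabola $(u-8)^2$. A probe is specified by a sign, an index $j$, and a position $u$ with $|u-u_m|\le\delta$. Since $4<u-\kappa_j<8$, there is a number $\tau'\in(3,4)$ with $h_0(\tau')=u-\kappa_j$. We pin $\tau'$ and add the point
\begin{align*}
(\tau',\tau_j)&\mapsto \ell_m(u)+u-2\kappa_j&&\text{if the sign is $+$},\\
(\tau_j,\tau')&\mapsto \ell_m(u)-u+2\kappa_j&&\text{if the sign is $-$}.
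\end{align*}
For \eqref{c2} we use the probes
$$(+,i,u_m-(1-\theta)\delta),\quad(+,j,u_m),\quad(+,k,u_m+\theta\delta).$$
For \eqref{c3} we use
$$(-,i,u_m-\delta),\quad(+,0,u_m),\quad(+,k,u_m+\delta).$$
The positions of any two probes differ by at least $P^{-6}$. All of the added points have $0\le s,t<4$, and their labels lie in $(-8,8)$.

\emph{From networks to solutions.} Suppose that $f$ fits the data and $\Pi\le24$. By Proposition~\ref{prop_rigid}, equation \eqref{form} holds at every added point.

At a pinned $\tau$ we have $K(\tau)\le K(4)=8$, so the point $(0,\tau)$ gives $K(\tau)=h_0(\tau)$. The point $(\tau,0)$ gives $H(\tau)+\varphi(H(\tau))=h_0(\tau)<8$, so $H(\tau)=h_0(\tau)$ as well. By monotonicity, $H(\tau_j)$ and $K(\tau_j)$ are less than $4$ and lie within $4\eta$ of $\kappa_j$. The term $\varphi$ therefore vanishes at $(\tau_j,\tau_j)$, and this point gives
$$H(\tau_j)=K(\tau_j)=:\kappa_j+\xi_j,\qquad|\xi_j|\le4\eta .$$
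By \eqref{form}, $f(\tau_j,0)=\kappa_j+\xi_j$. In particular the constraints \eqref{c1} hold.

Substituting into \eqref{form}, the probe $(\pm,j,u)$ states that
\begin{equation}\label{probe}
\varphi(u+\xi_j)=\ell_m(u)\pm\xi_j .
\end{equation}
Because $8\eta<P^{-6}$, the displaced positions $u+\xi_j$ have the same order as the positions $u$. The three probes of an inequality thus give three consecutive points on the graph of $\varphi$, and by convexity the slope of the first chord is at most the slope of the second.

For the probes of \eqref{c2}, put $d_1=(1-\theta)\delta$ and $d_2=\theta\delta$. The comparison of slopes is
\begin{equation}\label{slope1}
\frac{md_1+\xi_j-\xi_i}{d_1+\xi_j-\xi_i}\le\frac{md_2+\xi_k-\xi_j}{d_2+\xi_k-\xi_j}.
\end{equation}
Clearing the positive denominators gives $(m-1)\big(d_1(\xi_k-\xi_j)-d_2(\xi_j-\xi_i)\big)\le0$, which is \eqref{c2} multiplied by $\delta$. For the probes of \eqref{c3}, the comparison is
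\begin{equation}\label{slope2}
\frac{m\delta+\xi_i}{\delta-\xi_i}\le\frac{m\delta+\xi_k}{\delta+\xi_k},
\end{equation}
and clearing denominators gives exactly \eqref{c3}. Hence $(\xi_j)$ solves the system.

\emph{From solutions to networks.} Let $(\xi_j)$ be a solution, so that $|\xi_j|\le\eta^2$. Let $h$ agree with $h_0$ outside $(2,3)$. On $[2,3]$, let it interpolate linearly the values of $h_0$ at $2$, $3$ and all $\tau_j\pm\eta$, together with the values $\kappa_j+\xi_j$ at the $\tau_j$. If all $\xi_j$ were zero, the slope of $h$ would increase by at least $2\eta$ at each knot in $(2,3)$. The $\xi_j$ change each such increase by at most $2\eta^2/\eta$, and they do not affect the positive increases at $1$, $2$ and $3$. So $h$ is convex, and
$$h(\tau)=\sum_a\nu_a\sigma(\tau-b_a),\qquad\nu_a\ge0,\quad\sum_a\nu_a=4 .$$

Let $\varphi(u)=0$ for $u\le8$ and $\varphi(u)=2u-17$ for $u\ge9$. In between, let $\varphi$ interpolate linearly the points $(8,0)$ and $(9,1)$ and the points prescribed by \eqref{probe}. We check that $\varphi$ is convex. The probes come in groups of three, indexed by their slopes, and we regard $(8,0)$ and $(9,1)$ as one-point groups with slopes $0$ and $2$.

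Before displacement, the chord joining consecutive groups $m<m'$ has horizontal length at least $1/(4P)$, and its ends lie at most $\delta^2$ below the parabola. Its slope is thus within $\delta+4P\delta^2\le2\delta$ of $(m+m')/2$. So this slope lies between $m$ and $m'$, at distance at least $1/(4P)$ from both. Displacements of size $P^{-14}$, among points at least $P^{-6}$ apart, change each slope by at most $P^{-7}$, so these comparisons persist. At the middle point of each group, convexity is \eqref{slope1} or \eqref{slope2}, which holds because $(\xi_j)$ is a solution. Hence
$$\varphi(u)=\sum_{k\ge1}\beta_k\sigma(u-c_k),\qquad\beta_k\ge0,\quad\sum_{k\ge1}\beta_k=2 .$$

Now define
$$f(s,t)=\sigma\big(h(s)-h(t)+8\big)-8+\varphi\big(h(s)+h(t)\big).$$
The values of $h$ at $0,1,\dots,6$ are $0,0,1,4,8,12,16$, so $f$ takes the values \eqref{frame} on the frame. For $t\le4$, $f$ equals the left side of \eqref{form} with $H=K=h$. It therefore fits all added points, and $f(\tau_j,0)=\kappa_j+\xi_j$.

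To realize $f$, use the neurons $\sqrt{\nu_a}\,\sigma(s-b_a)$ and $\sqrt{\nu_a}\,\sigma(t-b_a)$ in the first layer. In the second layer use $\sigma(h(s)-h(t)+8)$ and $\sqrt{\beta_k}\,\sigma(h(s)+h(t)-c_k)$, with outgoing weights $1$ and $\sqrt{\beta_k}$. The squared norms of the three weight matrices are $8$, $24$ and $3$, so $\Pi=24$. For $L>2$, pass the nonnegative function $f+8$ through single neurons with unit weights before subtracting $8$. This leaves $\Pi$ unchanged.
\end{IEEEproof}

Divide all labels in Proposition~\ref{prop_encode} by $24$, and call the result the \emph{normalized dataset} of the system. By Lemma~\ref{lem_tight} and \eqref{amgm}, every network that fits it has $C\ge L+1$. The functions that fit it with $C=L+1$ are exactly those in Proposition~\ref{prop_encode}, divided by $24$.

\subsection{Universality of the Prediction Set}
Every compact semialgebraic set can be written as
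\begin{equation}\label{semialg}
S=\bigcup_a\bigcap_b\{\mathbf{z}\in\R^M:Q_{ab}(\mathbf{z})\ge0\}
\end{equation}
with finitely many polynomials $Q_{ab}$ \cite[Theorem 2.7.2]{bcr}. Our first main result says that all such sets occur.

\begin{theorem}\label{thm_univ}
Let $S\subset\R^M$ be a nonempty compact semialgebraic set. There are a dataset in $\R^2\times\R$, $M$ test points, a vector $\mathbf{c}\in\mathbb{Q}^M$ and a rational $\epsilon>0$ such that, for every $L\ge2$, problem \eqref{main} has optimal value $L+1$ and prediction set
$$\mathcal{Y}=\mathbf{c}+\epsilon S .$$
If the polynomials in \eqref{semialg} are rational, so are the data and the test points.
\end{theorem}
\begin{IEEEproof}
Introduce variables $z_{ab}$ and $z_*$. For a sufficiently large integer $R$, the equations
\begin{gather*}
\prod_a\sum_b\big(Q_{ab}(\mathbf{z})-z_{ab}^2\big)^2=0,\\
\|\mathbf{z}\|_2^2+\sum_{a,b}z_{ab}^2+z_*^2=R
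\end{gather*}
define a compact set that projects onto $S$. Add a variable for each intermediate result in the evaluation of their left sides, computing products by $2zz'=(z+z')^2-z^2-z'^2$. This gives a system of the form \eqref{basic} whose solution set is bounded and projects onto $S$.

Apply Lemma~\ref{lem_algebra}, and take the normalized dataset of the resulting $P$-system. The system is solvable, so the optimal value is $L+1$. Take the test points $(\tau_j,0)$ for the $M$ variables that represent $\mathbf{z}$. Proposition~\ref{prop_encode} gives the claim, with $\mathbf{c}=(\kappa_j/24)_j$ and $\epsilon=P^{-15}/24$.
\end{IEEEproof}

One may ask that the solutions of a convex formulation parametrize the optimal networks. More weakly, one may ask that they parametrize mixtures of optimal networks, as in a moment lifting. The first is impossible for any convex program, and the second is impossible for semidefinite programs, which include the second-order cone programs of \cite{pilanci,kumar}.

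\begin{corollary}\label{cor_convex}
For each of the following statements there are rational planar data and test points for which it holds at every $L\ge2$.
\begin{itemize}
\item[(i)] The set $\mathcal{Y}$ consists of two points. Hence it is not a continuous image of the solution set of any convex program.
\item[(ii)] The convex hull of $\mathcal{Y}$ is not an affine image of the solution set of any finite semidefinite program.
\end{itemize}
\end{corollary}
\begin{IEEEproof}
For (i), take $S=\{0,1\}$. For (ii), let $S\subset\R^{27}$ be the image of the closed unit disc under the nonconstant monomials of degree at most six in two variables. Scheiderer \cite{scheiderer} proved that the convex hull of this set is not an affine image of a spectrahedron. The solution set of a semidefinite program is a spectrahedron.
\end{IEEEproof}

\subsection{Computational Complexity}
The class $\ER$ consists of the problems that reduce in polynomial time to the real solvability of a system of polynomial equations and inequalities with integer coefficients. It contains NP and is contained in PSPACE. To place \eqref{main} in this class we need a bound on the widths. A sharper bound of this kind appears in \cite{jacot}. We include a short proof that covers free biases.

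\begin{lem}\label{lem_width}
Given $n$ inputs, any network can be replaced by one with the same outputs on these inputs, no larger $C$, and widths at most $n^L$. Its biases can also be bounded in terms of $L$, $C$, the inputs and the magnitude of the outputs.
\end{lem}
\begin{IEEEproof}
Process the layers in the order $l=L,\dots,1$, and let $n_{l+1}$ be the current width of layer $l+1$, so $n_{L+1}=1$. Multiply the incoming weights, the bias and the outgoing weights of neuron $j$ of layer $l$ by $\sqrt{\rho_j}$, where $\rho_j\ge0$. This multiplies by $\rho_j$ both its contribution to $\mathbf{g}_{l+1}$ and its contribution to $C$. Minimizing $C$ while preserving $\mathbf{g}_{l+1}$ on the inputs is thus a feasible, bounded linear program with $n\,n_{l+1}$ equality constraints. A basic optimal solution has at most $n\,n_{l+1}$ nonzero entries, which gives the bound on the widths.

If a hidden preactivation is positive on all inputs, lower its bias until its minimum is zero, and compensate in the biases of the next layer. If it is negative on all inputs, raise its bias until its maximum is zero. Each hidden bias is then bounded by the largest absolute weighted input of its neuron, and the claim follows layer by layer. The outputs bound the last bias.
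\end{IEEEproof}

\begin{theorem}\label{thm_etr}
Fix $L\ge2$. Given rational data and a rational number $B$, deciding whether some network with $L$ hidden layers, of any widths, fits the data with $C\le B$ is $\ER$-complete. This holds already for $d=2$ and $B=L+1$.
\end{theorem}
\begin{IEEEproof}
By Lemma~\ref{lem_width}, the question is an existential sentence of polynomial size in the parameters and the values of the neurons on the data. So it belongs to $\ER$.

For hardness we use the problem ETR-INV, which is $\ER$-complete \cite{aam}. It asks whether a system of equations of the forms $z=1$, $z+z'=z''$ and $zz'=1$ has a solution with all variables in $[1/2,2]$. Express the range of each variable by $z=1/2+a^2$ and $z+b^2=2$, with new variables $a$ and $b$. Express $zz'=1$ as $(z+z')^2=z^2+z'^2+2$. Naming the intermediate results gives an equisolvable system \eqref{basic} of linear size. Its coefficients come from a fixed finite set, and its solutions obey a fixed bound.

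By Lemma~\ref{lem_algebra} and Proposition~\ref{prop_encode}, the associated normalized dataset is computable in polynomial time. It can be fitted with $C\le L+1$ exactly when the system is solvable.
\end{IEEEproof}

Infeasibility of a semidefinite program is equivalent to feasibility of another one of polynomial size \cite{ramana}. So unless $\ER$ is closed under complementation, the question in Theorem~\ref{thm_etr} has no polynomial time reduction to semidefinite feasibility. For $L=1$ and $d=2$, the formulations of \cite{pilanci,kumar} provide such a reduction.

\section{An Extension to Penalized Least Squares}
In practice the norm is added to a loss. For a fixed rational $\lambda>0$, consider
\begin{equation}\label{penalized}
\min\ J:=\sum_{i=1}^N\big(f(\mathbf{x}_i)-y_i\big)^2+\lambda\sum_{l=1}^{L+1}\|\mathbf{W}_l\|_F^2,
\end{equation}
again over all widths. A shift of the labels on the frame reduces this problem to the previous one.

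\begin{theorem}\label{thm_pen}
Fix $L\ge2$ and a rational $\lambda>0$. Every nonempty compact semialgebraic set is, up to scaling and translation, the prediction set of \eqref{penalized} for some planar data and test points. Deciding whether some network has $J\le B$ is $\ER$-complete, already for $d=2$.
\end{theorem}
\begin{IEEEproof}
Multiplying the inputs by $k^{L+1}$ can be compensated by dividing every weight matrix by $k$ and adjusting the biases. This divides $C$ by $k^2$, so we may assume that $\lambda\le1/(7L)$.

Take a normalized dataset with label vector $\mathbf{y}$. Let $U[r]\in\{-1,0,1\}$ be the sign of the kink of \eqref{frame} at node $r$. Let $\boldsymbol{\zeta}\in\R^N$ vanish off the frame and equal
$$\tfrac12DU=\big(1,-1,-1,1,0,\tfrac12,0,-\tfrac12,0,0,0,-1,1\big)$$
on it. Then $\|\boldsymbol{\zeta}\|_2^2=13/2$ and $\boldsymbol{\zeta}^T\mathbf{y}=1$. We use the labels $\mathbf{y}+\lambda\boldsymbol{\zeta}$ in \eqref{penalized}.

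Let $\mathbf{f}$ be the vector of outputs of a network on the data, and put $\omega=\boldsymbol{\zeta}^T\mathbf{f}$. Since $D$ is symmetric, $\omega=\frac12\sum_rU[r]Df[r]$, so $|\omega|\le T(f)\le\Pi$. For $\beta=2/(L+1)$ we have
\begin{align*}
|\omega|^\beta&\ge\omega\big(1-(1-\beta)(\omega-1)\big)\\
&=1+\beta(\omega-1)-(1-\beta)(\omega-1)^2 .
\end{align*}
For $\omega>0$ this is the tangent inequality at $1$ for the convex function $\omega^{\beta-1}$, and for $\omega\le0$ the right side is nonpositive. Together with \eqref{amgm}, it gives
$$C\ge L+1+2(\omega-1)-(L-1)(\omega-1)^2 .$$
The loss equals $\|\mathbf{f}-\mathbf{y}\|_2^2-2\lambda(\omega-1)+\frac{13}{2}\lambda^2$, and $(\omega-1)^2\le\frac{13}{2}\|\mathbf{f}-\mathbf{y}\|_2^2$. Setting $J_0=\lambda(L+1)+\frac{13}2\lambda^2$, we obtain
$$J\ge J_0+\big(1-\tfrac{13}{2}\lambda(L-1)\big)\|\mathbf{f}-\mathbf{y}\|_2^2 .$$
The coefficient on the right is positive. Thus $J\ge J_0$, with equality exactly when $\mathbf{f}=\mathbf{y}$ and $C=L+1$. Both claims now follow from the proofs of Theorems~\ref{thm_univ} and~\ref{thm_etr}.
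\end{IEEEproof}

It follows that width cannot connect the global minima of a deep network with weight decay, even approximately.

\begin{corollary}\label{cor_barrier}
Fix $L\ge2$ and a rational $\lambda>0$. For every $M$ there are a planar dataset of $O(M)$ points, a number $\Delta>0$, and $2^M$ global minimizers of \eqref{penalized} with widths $O(M)$, with the following property. At any widths, every continuous path in parameter space between networks computing two different ones of these $2^M$ functions passes through a point where $J\ge\min J+\Delta$.
\end{corollary}
\begin{IEEEproof}
Encode the equations $z_j^2=z_j$ for $j=1,\dots,M$. The resulting dataset has $O(M)$ points and prediction set $\mathbf{c}+\epsilon\{0,1\}^M$, and each prediction is attained with widths $O(M)$. A path between two different predictions contains a network with $f(\mathbf{x}'_j)=c_j+\epsilon/2$ for some $j$.

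Consider the infimum of $J$ over all networks, of all widths, that have such a prediction. Lemma~\ref{lem_width}, applied to the data and test points together, confines a minimizing sequence to a compact set of parameters. The infimum is therefore attained. No global minimizer has such a prediction, so the infimum exceeds $\min J$, and we take $\Delta$ to be the difference.
\end{IEEEproof}

\section{Conclusions and Future Directions}
For ReLU networks with weight decay, the convexity gained from infinite width ends at one hidden layer. The mechanism is visible in (T3): to meet the lower bound on the norm, all neurons of a layer must draw on the previous layer in the same proportions. With one hidden layer and a scalar output this condition is empty. With two hidden layers it is a rank-one constraint, and that constraint is enough to express arbitrary polynomial equations.

Our proofs use the ordinary ReLU, unpenalized biases, and two input dimensions. They do not cover the leaky activations, the joint constraint on weights and biases, or the classification problem treated in \cite{kumar}, and the case of scalar inputs remains open. The results also concern exact optimization on specially constructed data, and the barrier in Corollary~\ref{cor_barrier} may be very small. How well convex programs can approximate \eqref{main}, and whether large barriers occur for typical data, are questions for future work.

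\end{document}
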